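\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oi}{\left]0,1\right[}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\allowdisplaybreaks

\title{Which magnitudes of minimal displacement vectors occur\\
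for compositions and convex combinations\\ of firmly nonexpansive mappings?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke and Moursi bounded the norm of the minimal displacement vector of a
composition or convex combination of $m$ firmly nonexpansive mappings on a Hilbert
space. All these norms are determined by one convex function of the weights, which
we call the profile of the mappings. To see how far the bounds can be improved, we
ask which functions are profiles.

For finitely many weights we give a necessary and sufficient condition, and we show
that convexity is the only closed constraint exactly when the dimension is at least
$m$. There is a further obstruction that no finite set of weights detects: the
derivative of a positive profile of two mappings cannot be a nonconstant singular
function. We characterize the continuous positive profiles in infinite dimensions
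for every $m$, and all profiles of two mappings in every dimension.
\end{abstract}

\section{Introduction and Standing Assumptions}

Our setting is the following:
\begin{equation}
\boxed{\;\text{$X$ is a real Hilbert space, $m\geq 2$, and $I:=\{1,\ldots,m\}$.}\;}
\end{equation}
A mapping $T\colon X\to X$ is called \emph{firmly nonexpansive} when
$\norm{Tx-Ty}^2\leq\scal{x-y}{Tx-Ty}$ for all $x$ and $y$. The set $\cran(\Id-T)$ is
then convex. Its element of least norm, $v_T$, is the \emph{minimal displacement
vector}, and $\norm{v_T}=\inf_x\norm{x-Tx}$ measures how far the equation $x=Tx$ is
from being solvable. We consider families
\begin{equation}
\boxed{\;\text{$(T_i)_{i\in I}$ of firmly nonexpansive mappings on $X$, with
$v_i:=v_{T_i}$.}\;}
\end{equation}
Weights are taken from the simplex
$\Sigma:=\{\lambda\in\RR^m_+\mid\sum_i\lambda_i=1\}$, whose vertices are
$e_1,\ldots,e_m$ and whose relative interior is $\Sigma^\circ$.

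Bauschke and Moursi \cite[Theorems~2.2 and~3.2]{BM18} proved that
\begin{equation}\label{e:BM}
\norm{v_{T_m\cdots T_1}}\leq\sum_{i\in I}\norm{v_i}
\qquad\text{and}\qquad
\norm{v_{\sum_i\lambda_iT_i}}\leq\Big\|\sum_{i\in I}\lambda_iv_i\Big\|.
\end{equation}
The case where all $v_i$ vanish goes back to \cite{Bau03} and \cite{BMMW12}, and
quantitative versions of that case are due to Kohlenbach \cite{Koh19} and
Sipo\c{s} \cite{Sip22}. In \cite{BM20}, Bauschke and Moursi extended \eqref{e:BM} to
averaged mappings by computing the closures of the displacement ranges involved
(see Fact~\ref{f:range}).

Translations can give equality in \eqref{e:BM}, so there is no better constant. This
leaves room for other relations, in which several compositions or combinations
appear together. To describe all of them at once, define the \emph{profile} of
$(T_i)_{i\in I}$ by
\begin{equation}
\boxed{\;f\colon\Sigma\to\RR_+\colon\lambda\mapsto\norm{v_{\sum_i\lambda_iT_i}}.\;}
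\end{equation}
Functions on $\Sigma$ or $\Sigma^\circ$ are always extended by positive homogeneity
to the closed or open orthant. The profile then covers compositions too: if $T_i$
occurs $n_i$ times in a composition $T$, then $\norm{v_T}=f(n_1,\ldots,n_m)$ by
\cite{BM20}. The second bound in \eqref{e:BM} implies that $f$ is convex. Call a
function on a subset of $\Sigma$ \emph{realizable in $X$} if it is the restriction of
the profile of some family on $X$. Our question is: \emph{Which convex functions are
realizable?} We are not aware of earlier work on it. Our answers are as follows.

\begin{itemize}
\item \emph{Finitely many weights.} Data on a finite set are realizable if and only
if the points with positive values can be partitioned into contact sets of linear
minorants, and $\RR^m$ then suffices (Theorem~\ref{t:finite}). Hence, if
$\dim X\geq m$, every closed condition satisfied by finitely many of the norms
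follows from convexity and nonnegativity. This fails whenever $\dim X<m$
(Proposition~\ref{p:reverse} and Example~\ref{ex:dim}).

\item \emph{Infinite dimensions.} A continuous positive convex function on $\Sigma$ is
realizable if and only if it is differentiable, in a sense that includes the
boundary, and satisfies a chain condition (Theorem~\ref{t:infinite}).

\item \emph{Finite dimensions, away from the boundary.} A convex $g\geq0$ is
realizable in finite dimensions on every compact subset of $\Sigma^\circ$ if and only
if $g^2$ has a locally Lipschitz gradient on $\Sigma^\circ$ (Theorem~\ref{t:local}).

\item \emph{Two mappings.} Here the answer is complete (Theorems~\ref{t:two-fin}
and~\ref{t:two-inf}). Let $g\colon[0,1]\to\RR_+$ be convex. If $2\leq\dim X<\infty$,
then $g$ is a profile if and only if $g(t)^2+L\ln(t(1-t))$ is concave on $\oi$ for some
$L\geq0$. If $\dim X=\infty$, then $g$ is a profile if and only if, on the part of $\oi$
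where $g>0$, it is differentiable, and affine on every interval on which $g''=0$
almost everywhere.
\end{itemize}
For instance, there are values for the numbers $\norm{v_{T_2^qT_1^p}}$ such that any
finitely many of them occur together in the plane, although no Hilbert space
accommodates them all (Example~\ref{ex:singular}).

Section~\ref{s:profiles} contains the basic properties of profiles, and the four
items above are proved in Sections~\ref{s:finite}--\ref{s:two}. For unexplained
terminology and basic convex analysis, see \cite{BC17}.

\section{Profiles}\label{s:profiles}

Set $K_i:=\cran(\Id-T_i)$ and, for $\lambda\in\RR^m_+$,
$K(\lambda):=\overline{\sum_i\lambda_iK_i}$.

\begin{fact}[Bauschke--Moursi]\label{f:range}
{\rm (See \cite[Section~3]{BM18} and \cite[Theorems~4.1 and~5.1]{BM20}.)}
If $\lambda\in\Sigma$, then $\cran(\Id-\sum_i\lambda_iT_i)=K(\lambda)$. If $T$ is a
composition in which each $T_i$ occurs $n_i$ times, then
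$\cran(\Id-T)=K(n_1,\ldots,n_m)$.
\end{fact}

Thus $f(\lambda)=\dist(0,K(\lambda))$. Any nonempty closed convex sets $K_i$ arise in
this way, namely from $T_i=\Id-P_{K_i}$, where $P_{K_i}$ is the projector onto $K_i$. We
therefore also speak of the profile of $(K_i)_{i\in I}$. In particular, a function
that is realizable in a closed subspace of $X$ is realizable in $X$. Taking Cartesian
products of the sets gives
\begin{equation}\label{e:product}
\text{$f_1$, $f_2$ are profiles in $X_1$, $X_2$}\quad\Rightarrow\quad
\text{$(f_1^2+f_2^2)^{1/2}$ is a profile in $X_1\times X_2$.}
\end{equation}

Write $v(\lambda):=P_{K(\lambda)}0$, and $u(\lambda):=v(\lambda)/f(\lambda)$ if
$f(\lambda)>0$. The functions
$\sigma_i(u):=\inf\scal{u}{K_i}\in\left[-\infty,\infty\right[$ are superadditive and
positively homogeneous. Put $\sigma:=(\sigma_i)_{i\in I}$ and
$\lambda\cdot a:=\sum_i\lambda_ia_i$, where $0\cdot(-\infty):=0$. Then
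$\inf\scal{u}{K(\lambda)}=\lambda\cdot\sigma(u)$, and the projection theorem yields
\begin{equation}\label{e:dual}
\lambda\cdot\sigma(u)\leq\scal{u}{v(\lambda)}
\qquad\text{and}\qquad
f(\lambda)=\max_{\norm{u}\leq1}\lambda\cdot\sigma(u).
\end{equation}
The maximum is attained at $u(\lambda)$ if $f(\lambda)>0$, and at $0$ otherwise.

For a convex function $g\colon\Sigma\to\RR$, for $\lambda\in\Sigma$ and for
$\mu\in\RR^m_+$, set
\begin{gather*}
\delta_g(\lambda,\mu):=g(\lambda)+g(\mu)-g(\lambda+\mu)\geq0,\\
Dg(\lambda;\mu):=\inf_{t>0}\frac{g(\lambda+t\mu)-g(\lambda)}{t},\qquad
\nabla g(\lambda):=\big(Dg(\lambda;e_i)\big)_{i\in I}\in\left[-\infty,\infty\right[^m.
\end{gather*}
The infimum is also the limit as $t\downarrow0$. If $\mu\in\Sigma$, then
$\delta_g(\lambda,\mu)=0$ exactly when $g$ is affine on $[\lambda,\mu]$. We say that
$g$ is \emph{differentiable at} $\lambda\in\Sigma$ if
\begin{equation}\label{e:diff}
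(\forall\mu\in\RR^m_+)\quad Dg(\lambda;\mu)=\mu\cdot\nabla g(\lambda).
\end{equation}
For $\lambda\in\Sigma^\circ$ this is the usual notion. Indeed, for every $h\in\RR^m$,
homogeneity gives $Dg(\lambda;h+r\lambda)=Dg(\lambda;h)+rg(\lambda)$, and
$h+r\lambda\in\RR^m_+$ when $r$ is large.

\begin{lem}\label{l:basic}
Let $f$ be a profile, and let $\lambda,\mu\in\Sigma$ satisfy $f(\lambda)>0$ and
$f(\mu)>0$. Then:
\begin{enumerate}
\item\label{l:basic1} $f$ is differentiable at $\lambda$.
\item\label{l:basic2}
$\min\{f(\lambda),f(\mu)\}\,\norm{u(\lambda)-u(\mu)}^2\leq4\delta_f(\lambda,\mu)$.
\item\label{l:basic3} If $u(\lambda)=u(\mu)$, then $\delta_f(\lambda,\mu)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Since the $K_i$ are convex, $K(\lambda)+K(\nu)\subseteq K(\lambda+\nu)$ for all
$\nu\in\RR^m_+$.

\ref{l:basic1}: For $\nu\in\RR^m_+$, $k\in K(\nu)$ and $t>0$, we obtain from
\eqref{e:dual} that
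\[
f(\lambda)+t\,\nu\cdot\sigma(u(\lambda))\leq f(\lambda+t\nu)\leq\norm{v(\lambda)+tk}.
\]
Hence $\nu\cdot\sigma(u(\lambda))\leq Df(\lambda;\nu)\leq\scal{u(\lambda)}{k}$. Taking
the infimum over $k$ gives $Df(\lambda;\nu)=\nu\cdot\sigma(u(\lambda))$.

\ref{l:basic2}: With $a:=f(\lambda)$ and $b:=f(\mu)$,
\begin{align*}
ab\norm{u(\lambda)-u(\mu)}^2&=(a+b)^2-\norm{v(\lambda)+v(\mu)}^2\\
&\leq(a+b)^2-f(\lambda+\mu)^2\leq4\max\{a,b\}\,\delta_f(\lambda,\mu).
\end{align*}

\ref{l:basic3}: By \eqref{e:dual},
$f(\lambda+\mu)\geq(\lambda+\mu)\cdot\sigma(u(\lambda))=f(\lambda)+f(\mu)$.
\end{proof}

\section{Finitely Many Weights}\label{s:finite}

Let $Q\subseteq\Sigma$ be nonempty, let $g\colon Q\to\RR_+$, and put
$Q_+:=\{\lambda\in Q\mid g(\lambda)>0\}$. A \emph{minorant} of $g$ is a vector
$a\in\RR^m$ with $\lambda\cdot a\leq g(\lambda)$ for all $\lambda\in Q$. Its
\emph{contact set} is $\{\lambda\in Q_+\mid\lambda\cdot a=g(\lambda)\}$.

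In the first lemma, $Q$ may be infinite. Its hypothesis is a weighted form of the
interpolation condition for smooth convex functions; see \cite{THG17} and
\cite{AM17}.

\begin{lem}\label{l:interp}
Let $(a^\lambda)_{\lambda\in Q_+}$ be a bounded family of minorants with
$\lambda\cdot a^\lambda=g(\lambda)$. Suppose that, for some $C>0$,
\begin{equation}\label{e:interp}
(\forall\lambda,\mu\in Q_+)\quad
g(\mu)\norm{a^\lambda-a^\mu}^2\leq C\big(g(\mu)-\mu\cdot a^\lambda\big).
\end{equation}
Then $g$ is realizable in $\RR^m$.
\end{lem}
\begin{proof}
Let $\one:=(1,\ldots,1)$, and let $P$ be the projector onto $\{\one\}^\perp$. Choose
$R\geq\sqrt{C}$ such that $\norm{a^\lambda}\leq R/2$ for all $\lambda\in Q_+$, and
define the unit vectors
\[
w^\lambda:=\frac{Pa^\lambda}{R}
+\sqrt{1-\frac{\norm{Pa^\lambda}^2}{R^2}}\;\frac{\one}{\sqrt m}.
\]
The function $x\mapsto\sqrt{1-\norm{x}^2}$ is $1$-Lipschitz on the ball of radius
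$1/2$, so $\norm{w^\lambda-w^\mu}^2\leq2\norm{a^\lambda-a^\mu}^2/R^2$. Set
$y^\mu:=g(\mu)w^\mu$ for $\mu\in Q_+$, and $y^\mu:=0$ for $\mu\in Q\smallsetminus Q_+$.
By \eqref{e:interp} in the first case, and because $a^\lambda$ is a minorant in the
second,
\[
(\forall\lambda\in Q_+)(\forall\mu\in Q)\quad
\scal{w^\lambda}{y^\mu}\geq\mu\cdot a^\lambda .
\]
Let $K_i:=\{k\in\RR^m\mid(\forall\lambda\in Q_+)\ \scal{w^\lambda}{k}\geq a^\lambda_i\}$.
Fix $\mu\in Q$ and put $k_i:=y^\mu+R(e_i-\mu)$. Since $e_i-\mu\perp\one$, we have
$\scal{w^\lambda}{k_i}\geq\mu\cdot a^\lambda+(e_i-\mu)\cdot a^\lambda=a_i^\lambda$.
Thus $k_i\in K_i$. As $\sum_i\mu_ik_i=y^\mu$, the profile $f$ of $(K_i)_{i\in I}$
satisfies $f(\mu)\leq g(\mu)$. For $\mu\in Q_+$, \eqref{e:dual} gives
$f(\mu)\geq\mu\cdot\sigma(w^\mu)\geq\mu\cdot a^\mu=g(\mu)$.
\end{proof}

This leads to the first of our main results.

\begin{thm}\label{t:finite}
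Suppose that $Q$ is finite. Then the following are equivalent:
\begin{enumerate}
\item\label{t:finite1} $g$ is realizable in some Hilbert space.
\item\label{t:finite2} $Q_+$ is a disjoint union of contact sets of minorants of $g$.
\item\label{t:finite3} $g$ is realizable in $\RR^m$.
\end{enumerate}
\end{thm}
\begin{proof}
\ref{t:finite1}$\Rightarrow$\ref{t:finite2}: Partition $Q_+$ according to the value of
$u(\lambda)$, and let $u$ be one of these values. By \eqref{e:dual},
$\mu\cdot\sigma(u)\leq\scal{u}{v(\mu)}\leq g(\mu)$ on $Q$. For $\mu\in Q_+$, equality
holds throughout if and only if $u(\mu)=u$. Replace each entry $-\infty$ of $\sigma(u)$
by $-N$. For large $N$ we obtain a minorant whose contact set is the class of $u$.

\ref{t:finite2}$\Rightarrow$\ref{t:finite3}: Fix one minorant for each class, and let
$a^\lambda$ be the one for the class of $\lambda$. If $a^\lambda\neq a^\mu$, then $\mu$
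is not in the contact set of $a^\lambda$, so $g(\mu)-\mu\cdot a^\lambda>0$. Since $Q$ is
finite, \eqref{e:interp} holds for large $C$, and Lemma~\ref{l:interp} applies.

\ref{t:finite3}$\Rightarrow$\ref{t:finite1}: Clear.
\end{proof}

It follows that no new closed condition on finitely many of the norms can be found
once $\dim X\geq m$. A realization theorem of the same kind is known in game theory,
where Shapley and Shubik \cite{SS69} identified market games with totally balanced
games.

\begin{cor}\label{c:closure}
Suppose that $Q$ is finite and that $\dim X\geq m$. Then $g\colon Q\to\RR_+$ is a limit
of functions realizable in $X$ if and only if
\begin{equation}\label{e:jensen}
g(\lambda)\leq\sum_{\mu\in Q}t_\mu g(\mu)\quad\text{whenever}\quad
\lambda=\sum_{\mu\in Q}t_\mu\mu\in Q\ \text{ and all $t_\mu\geq0$.}
\end{equation}
\end{cor}
\begin{proof}
Profiles are convex and \eqref{e:jensen} passes to limits. Conversely, by
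\eqref{e:jensen} and linear programming duality, each $\lambda\in Q$ admits a minorant
$a$ with $\lambda\cdot a=g(\lambda)$. For $\eps>0$, the vector
$a+\eps(2\lambda-\norm{\lambda}^2\one)$ is a minorant of
$\mu\mapsto g(\mu)+\eps\norm{\mu}^2$ on $Q$, with contact set $\{\lambda\}$. This
function is therefore realizable by Theorem~\ref{t:finite}.
\end{proof}

In lower dimensions there is more to say: the first inequality in \eqref{e:BM} has a
conditional reverse. For $\varnothing\neq S\subseteq I$, let $\one_S:=\sum_{i\in S}e_i$.
Then $f(\one_S)=\norm{v_T}$, where $T$ is the composition of $(T_i)_{i\in S}$ in any
order. The proof adapts Radon's argument for Helly's theorem.

\begin{prop}\label{p:reverse}
Suppose that $\dim X\leq d$, where $2\leq d<m$. Let $\eta\geq0$, suppose that
$\norm{v_i}>2\eta$ for all $i$, and suppose that
$f(\one_S)\geq\sum_{i\in S}\norm{v_i}-\eta$ whenever $|S|=d$. Then
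\[
\norm{v_{T_m\cdots T_1}}\geq\norm{v_1}+\cdots+\norm{v_m}-m\eta .
\]
\end{prop}
\begin{proof}
The sets $U_i:=\{u\in X\mid\norm{u}\leq1,\ \sigma_i(u)\geq\norm{v_i}-\eta\}$ are convex.
Since $\sigma_i\leq\norm{v_i}$ on the unit ball, \eqref{e:dual} shows that any $d$ of
them intersect. Now let $|S|=d+1$. For $j\in S$, pick
$u_j\in\bigcap_{i\in S\smallsetminus\{j\}}U_i$, and take a nontrivial relation
$\sum_{j\in S}c_ju_j=0$.

Suppose that no two $c_j$ have opposite signs. We may then assume that they are
nonnegative with sum $1$. Choosing $i\in S$ with $c_i\leq1/3$ gives the contradiction
\[
0=\sum_{j\in S}c_j\scal{u_j}{v_i}\geq(1-c_i)(\norm{v_i}-\eta)-c_i\norm{v_i}
\geq\tfrac13(\norm{v_i}-2\eta)>0.
\]
Hence $w:=\sum_jc_j^+u_j=\sum_jc_j^-u_j$, and both sums have positive total weight.
Given $i\in S$, one of the two sums omits $u_i$. If $\tau$ is its total weight, then
$\norm{w}\leq\tau$ and $\sigma_i(w)\geq\tau(\norm{v_i}-\eta)>0$. Thus $w\neq0$ and
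$w/\norm{w}\in U_i$. So any $d+1$ of the sets intersect, and Helly's theorem provides
$u\in\bigcap_{i\in I}U_i$. Finally, $f(\one)\geq\sum_i\sigma_i(u)$ by \eqref{e:dual}.
\end{proof}

Consequently, the dimension $m$ in Theorem~\ref{t:finite} and
Corollary~\ref{c:closure} is optimal, even for compositions without repeated factors.

\begin{ex}\label{ex:dim}
The function $g(\lambda):=\sum_i\lambda_i-\min_i\lambda_i$ is convex, and
$g(\one_S)=\min\{|S|,m-1\}$. If $\dim X<m$, then no sequence of profiles in $X$
converges to $g$ at all the points $\one_S$.
\end{ex}
\begin{proof}
Suppose that $(f_n)$ is such a sequence. If $m\geq3$, then Proposition~\ref{p:reverse}
applies for large $n$, with $d=m-1$ and $\eta=\eta_n\to0$. It gives
$\liminf f_n(\one)\geq m>g(\one)$. If $m=2$, we may assume that $X=\RR$, and
$|v_1|,|v_2|\to1$ along the sequence. If $v_1v_2>0$, then $f_n(\one)=|v_1|+|v_2|$.
Otherwise $f_n(\one)\leq\big||v_1|-|v_2|\big|$. So $f_n(\one)\not\to1=g(\one)$.
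\end{proof}

\section{Infinite-Dimensional Spaces}\label{s:infinite}

By Lemma~\ref{l:basic}\ref{l:basic2}, the direction $u(\lambda)$ moves by
$O(\sqrt{\delta_f})$ in each step from one weight to another. This suggests attaching
to a convex $g\colon\Sigma\to\RR$ the pseudometric
\[
\rho_g(\lambda,\mu):=\inf\sum_{j=1}^n\sqrt{\delta_g(\lambda^{j-1},\lambda^j)},
\]
where the infimum is over all finite chains $\lambda=\lambda^0,\ldots,\lambda^n=\mu$ in
$\Sigma$. We say that $g$ satisfies the \emph{chain condition} if
\begin{equation}\label{e:chain}
(\forall\lambda,\mu\in\Sigma)\quad
\rho_g(\lambda,\mu)=0\;\Rightarrow\;\delta_g(\lambda,\mu)=0.
\end{equation}

The next construction uses the feature space of the Gaussian kernel. The density
property of this space that we need is known from learning theory \cite{CS10}; we
include the short argument. Write $g_+:=\max\{g,0\}$.

\begin{prop}\label{p:gauss}
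Let $g\colon\Sigma\to\RR$ be continuous, convex, and differentiable at every point of
$\Sigma$, and suppose that \eqref{e:chain} holds. Then $g_+$ is realizable in $\ell_2$.
\end{prop}
\begin{proof}
We omit the subscript $g$ from $\delta$ and $\rho$. By \eqref{e:diff}, for
$\lambda\in\Sigma$ and $\mu\in\RR^m_+$,
\begin{equation}\label{e:tangent}
\lambda\cdot\nabla g(\lambda)=g(\lambda)
\qquad\text{and}\qquad
\mu\cdot\nabla g(\lambda)\leq g(\lambda+\mu)-g(\lambda)=g(\mu)-\delta(\lambda,\mu).
\end{equation}

\textsc{Claim 1:} If $\lambda,\mu\in\Sigma$ and $\rho(\lambda,\mu)=0$, then
$\nabla g(\lambda)=\nabla g(\mu)$.\\
By \eqref{e:chain}, $g$ is affine on $[\lambda,\mu]$, so
$\mu\cdot\nabla g(\lambda)=Dg(\lambda;\mu)=g(\mu)$. For $t>0$, \eqref{e:tangent} now
gives
$g(\mu+te_i)\geq(\mu+te_i)\cdot\nabla g(\lambda)=g(\mu)+tDg(\lambda;e_i)$.
Hence $Dg(\mu;e_i)\geq Dg(\lambda;e_i)$, and the claim follows by symmetry.

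\smallskip
Since $\rho\leq\sqrt\delta$, the pseudometric $\rho$ is bounded and continuous. Take a
dense sequence $(\nu^n)_{n\geq1}$ in $\Sigma$ and $c>0$ with $c^2\max_\Sigma g_+\leq2$.
Define
\[
\phi\colon\Sigma\to\ell_2\colon\lambda\mapsto
\big(c\,2^{-n}\rho(\lambda,\nu^n)\big)_{n\geq1},\qquad Z:=\phi(\Sigma).
\]
Then
\begin{equation}\label{e:phi}
\norm{\phi(\lambda)-\phi(\mu)}^2\leq c^2\rho(\lambda,\mu)^2\leq c^2\delta(\lambda,\mu),
\end{equation}
so $\phi$ is continuous and $Z$ is compact.

\textsc{Claim 2:} There are upper semicontinuous functions
$\alpha_i\colon Z\to\left[-\infty,g(e_i)\right]$ such that $\alpha:=(\alpha_i)_{i\in I}$
satisfies $\alpha\circ\phi=\nabla g$.\\
If $\phi(\lambda)=\phi(\mu)$, then $\rho(\lambda,\mu)=0$ by density. So $\alpha$ is well
defined by \textsc{Claim~1}, and $\alpha_i\leq g(e_i)$ by \eqref{e:tangent}. The
function $Dg(\cdot\,;e_i)$ is an infimum of continuous functions on $\Sigma$. Therefore
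$\{\alpha_i\geq r\}=\phi(\{Dg(\cdot\,;e_i)\geq r\})$ is compact for every $r\in\RR$.

\smallskip
Let $M$ be the countable set of finitely supported sequences of nonnegative integers,
and let $H:=\ell_2(M)$. In multi-index notation, put
\[
E(z):=e^{-\norm{z}^2/2}\big(z^\kappa/\sqrt{\kappa!}\big)_{\kappa\in M}\in H
\qquad(z\in Z).
\]
Then $\scal{E(z)}{E(z')}=e^{-\norm{z-z'}^2/2}$. In particular, $E$ is continuous and
$\norm{E(z)}=1$. For $k\in H$, let $\widehat k:=\scal{k}{E(\cdot)}\in C(Z)$. These
functions include $e^{-\norm{z}^2/2}p(z)$ for every polynomial $p$ in finitely many
coordinates. By the Stone--Weierstrass theorem, they are dense in $C(Z)$. Fix
$k_0\in H$ with $\widehat{k}_0\geq1$, and set
\[
K_i:=\{k\in H\mid\widehat k\geq\alpha_i\text{ on }Z\}.
\]
These sets are closed and convex, and they contain large multiples of $k_0$. Fix
$\mu\in\Sigma$ and put $y:=g_+(\mu)E(\phi(\mu))$.

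\textsc{Claim 3:} $y\in K(\mu)$.\\
By \eqref{e:phi} and \eqref{e:tangent}, for every $\lambda\in\Sigma$,
\[
\widehat y(\phi(\lambda))\geq g_+(\mu)\big(1-\tfrac12c^2\delta(\lambda,\mu)\big)
\geq g(\mu)-\delta(\lambda,\mu)\geq\mu\cdot\nabla g(\lambda).
\]
That is, $\widehat y\geq\mu\cdot\alpha$ on $Z$. Let $\eps>0$. By \textsc{Claim~2}, each
$\alpha_i$ is the pointwise limit of a decreasing sequence $(\psi_{i,n})_n$ in $C(Z)$.
The open sets $\{\sum_i\mu_i\psi_{i,n}<\widehat y+\eps\}$ increase with $n$ and cover
$Z$, so one of them equals $Z$. Fix such an $n$, and fix $j\in I$ with $\mu_j>0$. For
$i\neq j$, use density to choose $k_i\in H$ with
$\psi_{i,n}\leq\widehat k_i\leq\psi_{i,n}+\eps$. Then $k_i\in K_i$. Define $k_j$ by
$\sum_{i\in I}\mu_ik_i=y+2\eps k_0$. We obtain
\[
\mu_j\widehat k_j\geq\widehat y+2\eps-\sum_{i\neq j}\mu_i\psi_{i,n}-\eps
\geq\mu_j\psi_{j,n},
\]
so $k_j\in K_j$ as well. Thus $y+2\eps k_0\in K(\mu)$, and we let $\eps\downarrow0$.

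\textsc{Conclusion:}\\
Let $f$ be the profile of $(K_i)_{i\in I}$. \textsc{Claim~3} gives
$0\leq f(\mu)\leq g_+(\mu)$. Using $u=E(\phi(\mu))$ in \eqref{e:dual} gives
$f(\mu)\geq\mu\cdot\nabla g(\mu)=g(\mu)$. Hence $f=g_+$.
\end{proof}

Our second main result follows.

\begin{thm}\label{t:infinite}
Suppose that $\dim X=\infty$, and let $g\colon\Sigma\to\left]0,\infty\right[$ be
continuous. Then $g$ is realizable in $X$ if and only if it is convex, is
differentiable at every point of $\Sigma$ in the sense of \eqref{e:diff}, and satisfies
the chain condition \eqref{e:chain}.
\end{thm}
\begin{proof}
Sufficiency follows from Proposition~\ref{p:gauss}. Conversely, let $g$ be a profile.
It is convex, and it is differentiable by Lemma~\ref{l:basic}\ref{l:basic1}. Applying
Lemma~\ref{l:basic}\ref{l:basic2} along chains gives
$\norm{u(\lambda)-u(\mu)}\leq2(\min_\Sigma g)^{-1/2}\rho_g(\lambda,\mu)$. Now
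Lemma~\ref{l:basic}\ref{l:basic3} yields \eqref{e:chain}.
\end{proof}

\section{Finite-Dimensional Spaces}\label{s:fd}

In finite dimensions, profiles are more regular. (For the regularity of marginal
functions in general, see Kiselman \cite{Kis92}.) The condition below is the
Lipschitz-like/convexity condition of Bauschke, Bolte and Teboulle \cite{BBT17} for
$f^2$ and Burg's entropy.

\begin{prop}\label{p:burg}
Let $f$ be a profile in a finite-dimensional space $X$. Then there is $L\geq0$ such
that $\lambda\mapsto f(\lambda)^2+L\sum_i\ln\lambda_i$ is concave on $\Sigma^\circ$.
\end{prop}
\begin{proof}
Let $Y$ be the span of $U:=\{u\in X\mid\sigma(u)\in\RR^m\}$. For
$\lambda\in\Sigma^\circ$, the maximum in \eqref{e:dual} is attained in $U$. Replacing
$X$ by $Y$ and $K_i$ by $\overline{P_YK_i}$ therefore leaves $f$ unchanged on
$\Sigma^\circ$. So we may assume that $X\neq\{0\}$ has a basis of unit vectors
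$u_1,\ldots,u_d\in U$. Let $N:=\max_{i,j}|\sigma_i(u_j)|$ and
$A:=1+\max_i\dist(0,K_i)$. Then $f<A$ on $\Sigma$.

Let $\lambda\in\Sigma^\circ$, and let $k_i\in K_i$ satisfy
$\norm{\sum_i\lambda_ik_i}\leq A$. For fixed $j$, the numbers
$\lambda_i(\scal{u_j}{k_i}+N)$ are nonnegative, and their sum is at most $A+N$. Hence
$|\scal{u_j}{\lambda_ik_i}|\leq A+N$, and so $\norm{\lambda_ik_i}\leq B$ for a constant
$B$ independent of $\lambda$. By compactness, we can write
$v(\lambda)=\sum_i\lambda_ik_i$ with $k_i\in K_i$ and $\norm{k_i}\leq B/\lambda_i$. If
$\lambda\pm h\in\Sigma^\circ$, then
$f(\lambda\pm h)\leq\norm{v(\lambda)\pm\sum_ih_ik_i}$, and thus
\[
f(\lambda+h)^2+f(\lambda-h)^2-2f(\lambda)^2\leq2\Big\|\sum_ih_ik_i\Big\|^2
\leq2mB^2\sum_i\frac{h_i^2}{\lambda_i^2}
\leq-2mB^2\sum_i\ln\Big(1-\frac{h_i^2}{\lambda_i^2}\Big).
\]
With $L:=2mB^2$, the function in the statement is midpoint concave. It is continuous
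on $\Sigma^\circ$, so it is concave.
\end{proof}

For the converse we vary the usual proof that a Lipschitz gradient of a convex
function is cocoercive \cite[Theorem~18.15]{BC17}. Let
$\Omega:=\left]0,\infty\right[^m$.

\begin{lem}\label{l:gap}
Let $g\colon\Omega\to\RR_+$ be convex, positively homogeneous, and differentiable at
$\lambda$ and $\mu$, with $g(\mu)>0$. Let $W$ be a subspace of $\RR^m$, let $L>0$, and
put $b:=P_W(\nabla g(\lambda)-\nabla g(\mu))$ and $h:=g(\mu)b/L$. Suppose that
\begin{equation}\label{e:descent}
\mu+h\in\Omega\quad\text{and}\quad
g(\mu+h)^2\leq g(\mu)^2+2g(\mu)\,h\cdot\nabla g(\mu)+L\norm{h}^2.
\end{equation}
Then $g(\mu)\norm{b}^2\leq2L\big(g(\mu)-\mu\cdot\nabla g(\lambda)\big)$.
\end{lem}
\begin{proof}
Since $2g(\mu)g(\mu+h)\leq g(\mu)^2+g(\mu+h)^2$, we have
\[
(\mu+h)\cdot\nabla g(\lambda)\leq g(\mu+h)
\leq g(\mu)+h\cdot\nabla g(\mu)+\frac{L\norm{h}^2}{2g(\mu)}.
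\]
As $h\in W$, it follows that
$g(\mu)-\mu\cdot\nabla g(\lambda)\geq h\cdot b-L\norm{h}^2/(2g(\mu))
=g(\mu)\norm{b}^2/(2L)$.
\end{proof}

\begin{thm}\label{t:local}
For $g\colon\Sigma^\circ\to\RR_+$, the following are equivalent:
\begin{enumerate}
\item\label{t:local1} On each compact subset of $\Sigma^\circ$, $g$ is realizable in
some finite-dimensional space.
\item\label{t:local2} $g$ is convex, and $g^2$ is differentiable with a locally
Lipschitz gradient.
\item\label{t:local3} On each compact subset of $\Sigma^\circ$, $g$ is realizable in
$\RR^m$.
\end{enumerate}
\end{thm}
\begin{proof}
\ref{t:local1}$\Rightarrow$\ref{t:local2}: The functions $g$ and $g^2$ are convex on
every segment. By Proposition~\ref{p:burg}, $g^2$ is locally the sum of a concave and a
quadratic function. A convex function with this property has a locally Lipschitz
gradient \cite[Corollary~3.3.8]{CS04}.

\ref{t:local2}$\Rightarrow$\ref{t:local3}: The homogeneous extension of $g$ has the same
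properties on $\Omega$. Let $Q\subseteq\Sigma^\circ$ be compact. For $\lambda\in Q_+$,
the gradient $a^\lambda:=\nabla g(\lambda)$ exists, and it is a minorant with
$\lambda\cdot a^\lambda=g(\lambda)$. These gradients are bounded because $g$ is locally
Lipschitz. There is $r>0$ such that, for all large $L$, \eqref{e:descent} holds
whenever $\mu\in Q_+$ and $\norm{h}\leq r$. Take $L$ so large that also
$g(\mu)\norm{a^\lambda-a^\mu}\leq Lr$ for all $\lambda,\mu\in Q_+$. Lemma~\ref{l:gap}
with $W=\RR^m$ gives \eqref{e:interp}, and Lemma~\ref{l:interp} applies.

\ref{t:local3}$\Rightarrow$\ref{t:local1}: Clear.
\end{proof}

\section{Two Mappings}\label{s:two}

We now take $m=2$ and identify $t\in[0,1]$ with $(1-t,t)\in\Sigma$. In this case we can
allow zeros, as well as jumps at the endpoints such as the one in
\cite[Example~3.5]{BM18}. Let
\begin{equation}
\boxed{\;g\colon[0,1]\to\RR_+\quad\text{and}\quad J:=\{t\in\oi\mid g(t)>0\}.\;}
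\end{equation}
If $X=\RR$, then each $K_i$ is an interval with endpoints $a_i\leq b_i$, possibly
infinite, and the profiles are the functions
$\max\{0,\lambda\cdot a,\lambda\cdot(-b)\}$. In particular, the sets
$\left[g(0),\infty\right[$ and $\left]-\infty,-g(1)\right]$ show that
\begin{equation}\label{e:jump}
J=\varnothing\quad\Rightarrow\quad\text{$g$ is realizable in $\RR$.}
\end{equation}
Our last two main results cover the remaining dimensions.

\begin{thm}\label{t:two-fin}
Suppose that $2\leq\dim X<\infty$. Then $g$ is realizable in $X$ if and only if $g$ is
convex and, for some $L\geq0$, the function $t\mapsto g(t)^2+L\ln(t(1-t))$ is concave
on $\oi$.
\end{thm}
\begin{proof}
Necessity follows from Proposition~\ref{p:burg}. For sufficiency, we construct sets in
$\RR^2$. By \eqref{e:jump}, we may fix $c\in J$. Put $J_1:=J\cap\left]0,c\right]$ and
$J_2:=J\cap\left[c,1\right[$. As in the proof of Theorem~\ref{t:local}, the convex
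function $\Phi:=g^2$ has a locally Lipschitz derivative on $\oi$. Moreover,
$\Phi''(t)\leq L(t^{-2}+(1-t)^{-2})$ almost everywhere. For $s\in J$, the tangent to $g$
at $s$ is
\[
\ell_s(t):=(1-t)\alpha(s)+t\beta(s),\quad\text{where}\quad
\alpha(s):=g(s)-sg'(s),\quad\beta(s):=g(s)+(1-s)g'(s).
\]
By convexity, $\alpha(c)\leq\alpha\leq g(0)$ on $J_1$, and $\beta(c)\leq\beta\leq g(1)$
on $J_2$. Below, ``by symmetry'' refers to the substitution $t\mapsto1-t$, combined with
the reflection of $\RR^2$ in its first axis.

\textsc{Claim 1:} For some $C>0$ and all $s,t\in J_1$, we have
$g(t)(\alpha(s)-\alpha(t))^2\leq C(g(t)-\ell_s(t))$.\\
The homogeneous extension of $g$ is $G(x,y)=(x+y)g(\tau)$, where $\tau=y/(x+y)$. For
$t\in J$ we have $\nabla G(1-t,t)=(\alpha(t),\beta(t))$. For each $y>0$ and almost every
$x>0$,
\[
\partial_x^2(G^2)=2\big(\Phi(\tau)-\tau\Phi'(\tau)\big)+\tau^2\Phi''(\tau)
\leq2\Phi(0)+L(1+y^2/x^2).
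\]
The right side is bounded for $y\leq1$ and $x\geq r:=(1-c)/2$. Hence $G$ satisfies
\eqref{e:descent}, with any sufficiently large constant $L_1$ in place of $L$, for all
$\mu=(1-t,t)$ with $t\in J_1$ and all $h\in\RR e_1$ with $\norm{h}\leq r$. Since $g$ and
$\alpha$ are bounded on $J_1$, we may also assume that
$g(t)|\alpha(s)-\alpha(t)|\leq L_1r$ there. Now apply Lemma~\ref{l:gap} with
$W=\RR e_1$.

\smallskip
For a large number $R$, set
\[
p:=(\alpha(c),-Rc)\quad\text{and}\quad q:=(\beta(c),R(1-c)),
\quad\text{so that}\quad(1-c)p+cq=(g(c),0).
\]
If $R$ is large enough, then $\theta\mapsto\alpha(c)\cos\theta-Rc\sin\theta$ has
derivative at most $-Rc/2$ on $[-\pi/4,0]$, and it takes every value in
$[\alpha(c),g(0)]$ there. So for $t\in J_1$ there is a unique
$w_t=(\cos\theta_t,\sin\theta_t)$ with $\theta_t\in[-\pi/4,0]$ and
$\scal{w_t}{p}=\alpha(t)$. We have
$|\theta_s-\theta_t|\leq2|\alpha(s)-\alpha(t)|/(Rc)$ on $J_1$. By symmetry, for
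$t\in J_2$ we obtain $w_t$ with $\theta_t\in[0,\pi/4]$ and $\scal{w_t}{q}=\beta(t)$. Both
definitions give $w_c=(1,0)$.

Put $y_t:=g(t)w_t$ for $t\in J$, and $y_t:=0$ for $t\in\oi\smallsetminus J$. Since
$\scal{w_s}{w_t}\geq1-(\theta_s-\theta_t)^2/2$, \textsc{Claim~1} shows that, if
$R^2c^2\geq2C$, then
\begin{equation}\label{e:side}
(\forall s\in J_1)(\forall t\in\left]0,c\right])\quad\scal{w_s}{y_t}\geq\ell_s(t).
\end{equation}
(For $t\notin J$, this just says that $\ell_s(t)\leq g(t)=0$.) Fix $R$ so that all of
this and its symmetric counterpart hold, and so that $Rc\geq g(0)$ and
$R(1-c)\geq g(1)$. For $t\in\oi$, define $p_t$ and $q_t$ by
\[
(1-t)p_t+tq_t=y_t,\qquad p_t=p\ \text{ if }t\leq c,\qquad q_t=q\ \text{ if }t\geq c.
\]
Finally, set
\[
A_1:=\{k\mid(\forall s\in J)\ \scal{w_s}{k}\geq\alpha(s)\},\qquad
A_2:=\{k\mid(\forall s\in J)\ \scal{w_s}{k}\geq\beta(s)\}.
\]

\textsc{Claim 2:} For $t\in\oi$, we have $q_t\in A_2$ and $q_t-q\in\RR^2_+$.\\
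Since $q=q_c$, we may assume that $t\leq c$. By \eqref{e:side} and
$\scal{w_s}{p}=\alpha(s)$,
\begin{equation}\label{e:qt}
(\forall s\in J_1)\quad\scal{w_s}{q_t}\geq\beta(s).
\end{equation}
Write $q_t-q=(z_1,z_2)$. Taking $s=c$ in \eqref{e:qt} gives $z_1\geq0$. If the second
coordinate of $y_t$ is zero, then $z_2=R(c-t)/t\geq0$. Otherwise $t\in J_1$ and
$\theta_t<0$. In this case $\scal{w_t}{q_t}=\beta(t)$ by the definition of $q_t$, while
$\scal{w_t}{q}\geq\beta(t)$ by \eqref{e:qt} applied to $q_c$. Thus
$z_1\cos\theta_t+z_2\sin\theta_t\leq0$, and again $z_2\geq0$. For $s\in J_2$ we have
$w_s\in\RR^2_+$, so $\scal{w_s}{q_t}\geq\scal{w_s}{q}=\beta(s)$. Together with
\eqref{e:qt}, this proves the claim.

\textsc{Conclusion:}\\
Let $B_1:=\cconv\{p_t\mid t\in\oi\}$ and $B_2:=\cconv\{q_t\mid t\in\oi\}$. By
\textsc{Claim~2} and symmetry, $B_i\subseteq A_i$, $\dist(0,B_1)\geq Rc\geq g(0)$ and
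$\dist(0,B_2)\geq R(1-c)\geq g(1)$. Consider closed convex sets with
$B_i\subseteq K_i\subseteq A_i$. Their profile satisfies $f(t)\leq\norm{y_t}=g(t)$ on
$\oi$. Using $u=w_t$ in \eqref{e:dual} gives $f(t)\geq\ell_t(t)=g(t)$ on $J$. Hence $f=g$
on $\oi$.

It remains to match the endpoints. We now know that $\scal{w_s}{y_t}\geq\ell_s(t)$ for
all $s\in J$ and $t\in\oi$. So a cluster point $y$ of $y_t$ as $t\downarrow0$ lies in
$A_1$, and $\norm{y}\leq g(0)$ because $g$ is convex. The distance from $0$ to
$K_1:=\cconv(B_1\cup\{x\})$ depends continuously on $x\in[p,y]$. It is at least $g(0)$
for $x=p$ and at most $g(0)$ for $x=y$. Thus some $x$ gives $f(0)=g(0)$. By symmetry,
$K_2$ can be chosen so that $f(1)=g(1)$.
\end{proof}

In the next theorem, $g''$ is the pointwise derivative of the monotone function $g'$.
It exists almost everywhere.

\begin{thm}\label{t:two-inf}
Suppose that $\dim X=\infty$. Then $g$ is realizable in $X$ if and only if $g$ is
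convex, is differentiable on $J$, and is affine on every subinterval of $J$ on which
$g''=0$ almost everywhere.
\end{thm}
\begin{proof}
Let $g$ be a profile. It is convex, and it is differentiable on $J$ by
Lemma~\ref{l:basic}\ref{l:basic1}. Suppose that $g''=0$ almost everywhere on
$[s,t]\subseteq J$. Divide $[s,t]$ into $n$ equal intervals $[t_{j-1},t_j]$. Let $\psi_n$
be the step function whose value on the $j$th interval is
$(g'(t_j)-g'(t_{j-1}))/(t_j-t_{j-1})$. Convexity gives
$\delta_g(t_{j-1},t_j)\leq(t_j-t_{j-1})(g'(t_j)-g'(t_{j-1}))$. By
Lemma~\ref{l:basic}\ref{l:basic2},
\[
\norm{u(s)-u(t)}\leq2\Big(\min_{[s,t]}g\Big)^{-1/2}\int_s^t\sqrt{\psi_n}.
\]
Now $\psi_n\to0$ almost everywhere, and $\int_s^t\psi_n=g'(t)-g'(s)$. So
$(\sqrt{\psi_n})_n$ is bounded in $L^2$, hence uniformly integrable, and its integrals
tend to $0$. Therefore $u(s)=u(t)$, and $g$ is affine on $[s,t]$ by
Lemma~\ref{l:basic}\ref{l:basic3}.

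For the converse, we first treat a special case.

\textsc{Claim:} Let $h\colon[0,1]\to\RR$ be continuous, convex, differentiable on $\oi$,
and affine on every interval on which $h''=0$ almost everywhere. Then $h_+$ is
realizable in $\ell_2$.\\
We verify the hypotheses of Proposition~\ref{p:gauss}. The homogeneous extension
satisfies
\[
h(e_1+t\mu)=(1+t\mu_1)\,h\Big(e_1+\frac{t\mu_2}{1+t\mu_1}\,e_2\Big),
\]
which gives \eqref{e:diff} at $e_1$. The same argument applies at $e_2$. Next, let
$V(t):=\int_0^t\min\{1,h''\}$. Then $V$ is nondecreasing and $1$-Lipschitz, and $h'-V$ is
nondecreasing. So $h$ minus a primitive of $V$ is convex. For $s<t$, this gives
\begin{align*}
\delta_h(s,t)&\geq\int_s^t\min\{r-s,\,t-r\}\,V'(r)\,dr\\
&\geq\int_s^t\min\{V(r)-V(s),\,V(t)-V(r)\}\,V'(r)\,dr=\tfrac14\big(V(t)-V(s)\big)^2.
\end{align*}
Consequently $\rho_h(s,t)\geq\frac12|V(t)-V(s)|$. If $\rho_h(s,t)=0$, then $h''=0$ almost
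everywhere on $[s,t]$, so $h$ is affine there. This proves \eqref{e:chain} and the
claim.

\textsc{Conclusion:}\\
Let $g$ satisfy the conditions of the theorem, and let $\bar g\leq g$ be the continuous
function on $[0,1]$ that agrees with $g$ on $\oi$. The function $(g^2-\bar g^2)^{1/2}$ is
realizable in $\RR$ by \eqref{e:jump}. By \eqref{e:product}, it suffices to realize
$\bar g$ in $\ell_2$. If $J=\oi$, apply the claim to $\bar g$. Otherwise the zero set of
$\bar g$ is an interval $[a,b]$ that meets $\oi$. If $b<1$, let $h$ equal $\bar g$ on
$[b,1]$, and continue it to $[0,b]$ by the right tangent at $b$. If $b=1$, let $h:=0$.
Define $\tilde h$ in the same way from the restriction of $\bar g$ to $[0,a]$. The claim
applies to $h$ and $\tilde h$, and $\bar g^2=h_+^2+\tilde h_+^2$. A second use of
\eqref{e:product} completes the proof.
\end{proof}

The obstruction in Theorem~\ref{t:two-inf} cannot be detected on finitely many
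weights.

\begin{ex}\label{ex:singular}
Let $\gamma\colon[0,1]\to[0,1]$ be continuous and strictly increasing with $\gamma'=0$
almost everywhere (for instance, Minkowski's question mark function). Set
$g(t):=1+\int_0^t\gamma$, and consider the equations
\[
\norm{v_{T_2^qT_1^p}}=(p+q)\,g\Big(\frac{q}{p+q}\Big),\qquad p,q\in\{1,2,\ldots\}.
\]
Any finitely many of them are satisfied by some pair of firmly nonexpansive mappings on
$\RR^2$. No such pair on any Hilbert space satisfies them all.
\end{ex}
\begin{proof}
Since $g$ is strictly convex, each tangent touches it at only one point. The first
assertion thus follows from Theorem~\ref{t:finite}. If all the equations held, then the
profile would equal $g$ on $\oi$ by continuity. After embedding the space in an
infinite-dimensional one, this would contradict Theorem~\ref{t:two-inf}.
\end{proof}

The magnitudes alone can also force the space to be infinite-dimensional, and the
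minimal displacement vector to be unattained.

\begin{ex}
The function $g(t):=1+|t-\frac12|^{3/2}$ is realizable in $X$ if and only if
$\dim X=\infty$. Every pair with this profile satisfies
$v_{T_2T_1}\notin\ran(\Id-T_2T_1)$.
\end{ex}
\begin{proof}
The second difference $g(\frac12+h)^2+g(\frac12-h)^2-2g(\frac12)^2$ is at least
$4|h|^{3/2}$, so it is not $O(h^2)$. On the other hand, $g$ is differentiable and
$g''>0$ almost everywhere. The first assertion now follows from
Theorems~\ref{t:two-fin} and~\ref{t:two-inf}. Suppose that $v_{T_2T_1}=x-T_2T_1x$, and
put $k_1:=x-T_1x\in K_1$ and $k_2:=T_1x-T_2T_1x\in K_2$. Then
$g(t)^2\leq\norm{(1-t)k_1+tk_2}^2$, with equality at $t=\frac12$. The second difference
would thus be $O(h^2)$, a contradiction.
\end{proof}

Theorem~\ref{t:two-fin} does not carry over to three mappings.

\begin{ex}
Let $m=3$ and $g(\lambda):=\lambda_3+\sqrt{\lambda_1^2+\lambda_2^2}$. Then $g$ is convex
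and satisfies the conclusion of Proposition~\ref{p:burg}, but it is not a profile in any
Hilbert space.
\end{ex}
\begin{proof}
With $r:=\sqrt{\lambda_1^2+\lambda_2^2}$, we have $g^2=\norm{\lambda}^2+2\lambda_3r$. On
$\Sigma^\circ$, its second derivative in a direction $h$ is at most
$4\norm{h}^2+2(h_1^2+h_2^2)/r\leq6\sum_ih_i^2/\lambda_i^2$. However, $g(e_3)>0$ and
$Dg(e_3;e_1+e_2)=\sqrt2\neq2=Dg(e_3;e_1)+Dg(e_3;e_2)$. By
Lemma~\ref{l:basic}\ref{l:basic1}, $g$ is not a profile.
\end{proof}

For $m\geq3$, two questions about functions on all of $\Sigma$ remain open here: which
are profiles in a finite-dimensional space, and which of those with zeros or
discontinuities are profiles in an infinite-dimensional one.

\end{document}
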